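\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathsf{H}}

\begin{document}
\title{Private Variable-Length Coding with Zero Leakage:\\ The Optimal Length Within a Constant\\ Using One Extra Key Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossless prefix-free compression of data $Y$ when the codeword must be independent of a correlated private attribute $X$. The alphabets are finite. The encoder observes $(X,Y)$, may randomize, and shares a uniform key of size $M$ with the decoder. We define an entropy $\HH(G)$, computed by linear programs, and prove that for every joint distribution and every $M\geq|\cX|$ the optimal average length lies between $\HH(G)$ and $\HH(G)+\log\frac{M}{M-|\cX|+1}+20$. Hence the optimum is determined within $21$ bits as soon as the key has one bit more than the customary $\log|\cX|$ bits. The logarithmic term is necessary. When $X$ is a function of $Y$, we determine the optimum within $8$ bits for every feasible key size, including $M=|\cX|$. For arbitrary sources and key sizes, we give bounds that agree up to a term logarithmic in the length once the key size is multiplied by $O(\log|\cX|)$. These bounds yield the exact region of compression and key rates for memoryless sources.
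\end{abstract}

\section{Introduction}
Let the random variable (RV) $Y$ be data that a user needs, and let $X$ be a sensitive attribute correlated with it. The data is sent as a binary codeword $\cC$, which an adversary also sees. With the help of a secret key $W$ that takes $M$ values, the user must recover $Y$ without error, while $\cC$ alone must be independent of $X$. We ask for the smallest average length $\LL(P_{XY},M)$ of such a codeword.

The case $X=Y$ is Shannon's cipher system \cite{shannon}. The general problem was posed by Shkel, Blum and Poor \cite{sbp}, and other secrecy measures are treated in \cite{sp}. The code of \cite{sbp} has two parts: a one-time pad of $X$, and a description of an RV $U$ with $I(U;X)=H(Y|X,U)=0$. In \cite[Theorem 2]{zogs}, Zamani, Oechtering, G\"und\"uz and Skoglund optimize the second part and obtain
\begin{align}\label{old1}
\LL(P_{XY},|\cX|)\leq H^*(P_{XY})+1+\lceil\log|\cX|\rceil,
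\end{align}
where $H^*(P_{XY})$ is the least entropy of such a $U$. They also consider the class $\hat{\mathcal P}_{XY}$ of distributions for which $U$ can in addition satisfy $X-Y-U$. Using \cite{rg}, they derive for this class a chain of relaxations of \eqref{old1} that ends in
\begin{align}\label{old2}
\LL(P_{XY},|\cX|)\leq\log(\mathrm{null}(P_{X|Y})+1)+1+\lceil\log|\cX|\rceil .
\end{align}
In \cite{cst}, this class is characterized, and deciding membership in it is shown to be NP-complete.

The quantity $H^*$ is the value of a minimum entropy coupling problem. It is known within a constant through majorization \cite{cgv,li,compton}, with sharper constants in \cite{ckq}. In \cite{zs1}, such results are inserted in the two-part code; see also \cite{zs2}. Better couplings, however, do not remove the term $\log|\cX|$ from \eqref{old1}, and we show that \eqref{old1} can exceed the optimum by essentially this amount. On the converse side, the general bound in \cite{sbp,zogs} is $\max_xH(Y|X=x)$, which does not depend on the key.

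In this work we replace both the two-part code and the converse. For finite alphabets and a randomized encoder that observes $(X,Y)$, we prove the following.
\begin{itemize}
\item For every $P_{XY}$ and $M\geq|\cX|$, Theorem \ref{main} determines $\LL(P_{XY},M)$ within $20+\log\frac{M}{M-|\cX|+1}$ bits. For $M\geq2|\cX|$ the gap is at most $21$ bits, whatever the alphabets and the length are.
\item For $X=f(Y)$, Theorem \ref{func} has a gap of $8$ bits at every feasible key size.
\item Theorem \ref{small} covers keys smaller than $|\cX|$, at the price of a logarithmic term in the length and a factor $O(\log|\cX|)$ in the key size. It settles the memoryless case (Corollary \ref{iid}).
\item Corollary \ref{rank} strengthens \eqref{old2} at the same key size and removes the hypothesis $P_{XY}\in\hat{\mathcal P}_{XY}$.
\end{itemize}

Several ingredients come from earlier work. Announcing a list and encrypting a position in it is the idea of list-source codes \cite{lists}. Random lists that are independent of a correlated secret, and the bound on their size by a sum of column maxima, appear in ON-OFF privacy \cite{onoff}. Our first converse adapts the majorization bound of \cite{cgv}. We also use vertex rounding as in \cite{lst}, and repeated halving from discrepancy theory \cite{mat}. The main new step is a code whose list depends on the key, arranged so that neither privacy nor the average length under any single key value suffers.

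\section{System Model and Problem Formulation}
The alphabets $\cX$ and $\cY$ are finite, and both marginals of $P_{XY}$ have full support. We write $N=|\cX|$ and $p_x=P_{Y|X=x}$. For $z\in\mathbb R_{\geq 0}^{\cY}$, let $\|z\|=\sum_yz(y)$ and $\langle p_x,z\rangle=\sum_yp_x(y)z(y)$. The function $\log$ has base $2$.

The key $W$ is uniform on $\{0,\dots,M-1\}$ and independent of $(X,Y)$. From $(X,Y,W)$ and private randomness, the encoder produces a word $\cC$ in a prefix-free subset of $\{0,1\}^*$. A \emph{private code} is such an encoder together with a decoder $\cD$ for which
\begin{align}
\PP(\cD(\cC,W)=Y)=1,\qquad I(\cC;X)=0.
\end{align}
As in \cite{zogs}, the length $\ell(\cC)$ is constrained for each key value:
\begin{align}\label{problem}
\LL(P_{XY},M)=\inf_{\text{private codes}}\ \max_w\ \EE[\ell(\cC)\,|\,W=w].
\end{align}
The value is $\infty$ if there is no private code.

\begin{remark}
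In \cite{zogs} the encoder is written as a map of $(Y,W)$, but the construction behind \eqref{old1} reads $X$ and draws $U$ at random. We make both abilities explicit. Access to $X$ is automatic in Theorem \ref{func} and is not used in Corollary \ref{rank}. Our converses also hold for the more restricted encoders.
\end{remark}

A \emph{profile} is a concave nondecreasing function $F$ on $\{0,1,2,\dots\}$ with $F(0)=0$ and $F(n)=1$ for large $n$. Its increments $F(n)-F(n-1)$ form a nonincreasing probability vector, whose entropy we denote by $\HH(F)$. Define
\begin{align}\label{G}
G(n)\triangleq\max\Big\{\min_x\langle p_x,z\rangle:\ z\in[0,1]^{\cY},\ \|z\|\leq n\Big\}.
\end{align}
When $X=f(Y)$ and $M\geq N$, define also
\begin{align}\label{GM}
G_M(n)\triangleq\max\Big\{\min_x\langle p_x,z\rangle:\ z\in[0,1]^{\cY},\ \sum_x\max\Big(\frac nM,\sum_{y:f(y)=x}z(y)\Big)\leq n\Big\}.
\end{align}
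Both are values of linear programs. Both are profiles: the constraints are jointly convex in $(n,z)$, the objective is concave with values in $[0,1]$, $z\equiv0$ is always feasible, and $z\equiv1$ is feasible for large $n$.

\begin{remark}
By the minimax theorem, $G(n)$ is the minimum, over all mixtures $Q$ of the $p_x$, of the sum of the $n$ largest entries of $Q$. Thus $\HH(G)$ is the entropy of the greatest lower bound, in the majorization order, of the convex hull of the $p_x$. The bound of \cite{cgv} uses only the $p_x$ themselves.
\end{remark}

For small keys we need two more quantities. The first is $\Lambda\triangleq\sum_y\max_xp_x(y)$, whose logarithm is the maximal leakage from $X$ to $Y$ \cite{iwk}. Next, for a discrete RV $J$ jointly distributed with $(X,Y)$ and independent of $X$, put
\begin{align*}
\lambda(j)=\sum_y\max_xP_{Y|XJ}(y|x,j),\qquad
\nu(j)=\sum_y\max_x\frac{P_{Y|XJ}(y|x,j)}{p_x(y)},
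\end{align*}
with $0/0=0$, and define
\begin{align}\label{Phi}
\Phi(\mu)\triangleq\inf\big\{\EE\log\nu(J):\ I(J;X)=0,\ \lambda(j)\leq\mu\text{ for all }j\big\}.
\end{align}
Since $\Lambda\leq\EE\lambda(J)$, with equality for constant $J$, the value $\Phi(\mu)$ is finite exactly when $\mu\geq\Lambda$.

\section{Main Results}
We begin with one lemma for the converses and three for the constructions. We then prove the two constant-gap theorems, and finally turn to small keys.

\begin{lemma}\label{conv}
Fix a private code. For a finite set $S$ of codewords of positive probability, let $z_S(y)$ be the fraction of keys $w$ such that $\cD(c,w)=y$ for some $c\in S$. Then $\|z_S\|\leq|S|$, and for all $x,y$,
\begin{align}\label{count}
\PP(\cC\in S,Y=y\,|\,X=x)\leq p_x(y)z_S(y),\qquad \PP(\cC\in S)\leq\langle p_x,z_S\rangle .
\end{align}
If a profile $F$ satisfies $\PP(\cC\in S)\leq F(|S|)$ for all such $S$, then $\EE\ell(\cC)\geq\HH(F)$.
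\end{lemma}
\begin{proof}
Each key decodes $S$ to at most $|S|$ symbols, so $\|z_S\|\leq|S|$. If $\cC\in S$ and $Y=y$, then $W$ is one of the keys counted by $z_S(y)$. This gives the first inequality in \eqref{count}. The second follows by summing over $y$ and using privacy. Finally, order the codewords so that their lengths satisfy $\ell_1\leq\ell_2\leq\cdots$. The index of $\cC$ stochastically dominates an RV $I$ with distribution function $F$. By Kraft's inequality, $\EE\ell(\cC)\geq\EE\ell_I\geq H(I)=\HH(F)$.
\end{proof}

A \emph{list variable} is an RV $U$ that is generated from $(X,Y)$ and private randomness and is independent of $X$. The \emph{list} of a value $u$ is the support of $P_{Y|U=u}$.

\begin{lemma}\label{pad}
Let $U$ be a list variable whose lists have sizes $L_u\leq M$. The encoder can form a ciphertext $Z$, with at most $\min(M,2L_u)$ values when $U=u$, such that $(U,Z)$ is independent of $X$ and $(U,Z,W)$ determines $Y$.
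\end{lemma}
\begin{proof}
Let $\iota\in\{0,\dots,L_u-1\}$ be the position of $Y$ in the list, let $d=\lfloor M/L_u\rfloor$, and set $Z=\lfloor((W+d\iota)\bmod M)/d\rfloor$. The law of $Z$ given $(X,Y,U)$ depends only on $U$. For a fixed key, the residues of different positions differ by at least $d$, so they give different $Z$. There are $\lceil M/d\rceil\leq\min(M,2L_u)$ values.
\end{proof}

The next lemma trades the size of the lists against their number. It is a linear-algebraic relative of necklace splitting \cite{alon}. For $\sigma=1$ it gives the cardinality $\mathrm{null}(P_{X|Y})+1$ found in \cite{rg}.

\begin{lemma}\label{peel}
Let $r\geq\mathrm{rank}(P_{Y|X})$ and $\sigma\geq1$ be integers. There is a list variable $U$ with $X-Y-U$ that takes at most $\max(1,\lceil(|\cY|-r+1)/\sigma\rceil)$ values and has lists of size at most $\sigma+r-1$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the space of all $z\in\mathbb R^{\cY}$ for which $\langle p_x,z\rangle$ does not depend on $x$. It has codimension at most $r-1$ and contains the all-ones vector $\mathbf 1$. We write $\mathbf 1$ as a sum of nonnegative vectors $z_u\in\mathcal V$ and put $P_{U|Y}(u|y)=z_u(y)$.

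Start with the remainder $\rho=\mathbf 1$. If $\rho$ has at most $\sigma+r-1$ nonzero entries, take it as the last vector. Otherwise consider the polytope $\Pi=\{z\in\mathcal V:0\leq z\leq\rho\}$, and call a coordinate \emph{full} at $z$ if $z(y)=\rho(y)>0$. The vertices $0$ and $\rho$ are joined by a path of edges of $\Pi$. Some edge therefore joins a vertex $z'$ with fewer than $\sigma$ full coordinates to a vertex $z$ with at least $\sigma$.

At the midpoint of this edge, at most $r$ coordinates are neither zero nor full, since otherwise the smallest face containing the midpoint would have dimension at least two. A coordinate that is zero or full at the midpoint is so at both ends. Hence $z$ has at most $\sigma-1+r$ nonzero entries. Take $z$ as the next vector and replace $\rho$ by $\rho-z$. Each such step removes at least $\sigma$ points from the support of $\rho$, which gives the stated count.
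\end{proof}

\begin{corollary}\label{rank}
For every $P_{XY}$ and every $M\geq r=\mathrm{rank}(P_{X|Y})$, a fixed-length code whose encoder does not observe $X$ achieves
\begin{align}\label{rankbound}
\LL(P_{XY},M)\leq\left\lceil\log\left(M\left\lceil\frac{\mathrm{null}(P_{X|Y})+1}{M-r+1}\right\rceil\right)\right\rceil .
\end{align}
\end{corollary}
\begin{proof}
We have $\mathrm{null}(P_{X|Y})=|\cY|-r$. Use Lemma \ref{peel} with $\sigma=M-r+1$, and encode the pair $(U,Z)$ of Lemma \ref{pad} with a fixed length.
\end{proof}

Our variable-length codes start by announcing a \emph{level} $J$, after which about $J$ further bits are sent. The following lemma chooses the level independently of $X$. Let $g(t)=(1+t)\log(1+t)-t\log t$. This is the largest entropy of a nonnegative integer RV with mean at most $t$, and $g(t)\leq\log(1+t)+\log e$.

\begin{lemma}\label{level}
Let $F$ be a profile, and let $E_0,E_1,\dots$ be events with $\PP(E_j|X=x)\geq F(2^j)-\epsilon_j$ for all $x$ and $j$. Assume that $\epsilon_j\geq0$ vanishes for large $j$, and put $\epsilon=\sum_j\epsilon_j$. From $X$, the indicators of the events and private coins, one can generate an RV $J\geq 0$, independent of $X$, such that $E_J$ always occurs, $\PP(J\leq j)\leq F(2^j)$, and
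\begin{align}
H(J)+\EE J\leq\HH(F)+2+\epsilon+g(\epsilon).
\end{align}
\end{lemma}
\begin{proof}
Let $t_{-1}=0$ and $t_j=\max(t_{j-1},F(2^j)-\epsilon_j)$. We visit the levels in increasing order. If $t_j>t_{j-1}$, then given $X=x$, the event that $E_j$ occurs and no earlier level was chosen has probability at least $t_j-t_{j-1}$. On this event we choose level $j$ with a coin, whose bias depends on $x$, so that $\PP(J=j|X=x)=t_j-t_{j-1}$. Since $t_j=1$ eventually, this defines $J$.

Let $I$ have probabilities $\gamma_n=F(n)-F(n-1)$, let $J_0=\lceil\log I\rceil$, and let $q_j=\PP(J_0=j)$. By Jensen's inequality,
\begin{align*}
H(J_0)+\EE J_0-\HH(F)=\EE\log\frac{2^{J_0}\gamma_I}{q_{J_0}}
\leq\log\Big(\gamma_1+2\gamma_2+\sum_{j\geq2}2^j\gamma_{2^{j-1}+1}\Big)\leq2 .
\end{align*}
Here we used that $\gamma$ is nonincreasing, so that $\gamma_1+2\gamma_2\leq3q_0$ and $2^j\gamma_{2^{j-1}+1}\leq4q_{j-1}$ for $j\geq2$. Under the quantile coupling of $J$ and $J_0$, we have $J-J_0\geq0$ and $\EE(J-J_0)=\sum_j(F(2^j)-t_j)\leq\epsilon$. Hence $H(J)\leq H(J_0)+g(\epsilon)$, and the bound follows.
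\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $P_{XY}$ and every key size $M\geq|\cX|$,
\begin{align}\label{mainbound}
\HH(G)\leq\LL(P_{XY},M)\leq\HH(G)+\log\frac{M}{M-|\cX|+1}+20 .
\end{align}
The lower bound holds for every $M\geq1$.
\end{theorem}
\begin{proof}
By Lemma \ref{conv}, $\PP(\cC\in S)\leq G(|S|)$, which gives the lower bound.

For the upper bound, let $z_j$ be a vertex solution of the program for $G(2^j)$, written as the maximization of $t$ subject to $\langle p_x,z\rangle\geq t$. There are $|\cY|+1$ variables and $N+1$ constraints besides $0\leq z\leq1$, so $z_j$ has at most $N$ fractional entries. If it has any, it has at most $2^j-1$ entries equal to one. Thus
\begin{align}\label{supp}
|\mathrm{supp}\,z_j|\leq2^j+N-1 .
\end{align}
At high levels we can afford to treat the whole support as available. At low levels we cannot, and we make a symbol $y$ available for about a fraction $z_j(y)$ of the keys.

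\emph{Step 1: Groups of symbols.}
Put $s=M-N+1$, $k=\max(0,\lfloor\log s\rfloor-1)$ and $h=k-8$. A level $j\geq0$ is \emph{low} if $j\leq h$ and \emph{high} otherwise. If $h<0$, there are no low levels and no groups, and everything said about them is vacuous. For $0\leq i\leq h$ let
\begin{align*}
a_i=2+\lfloor\min(i,h-i)/3\rfloor,\qquad A_i=2^{a_i}.
\end{align*}
The group $\cY_i$ consists of the symbols $y$ for which $i$ is the first low level with $z_i(y)\geq1/A_i$. Then $|\cY_i|\leq2^iA_i$. Using $\sum_{d\geq0}2^{-\lfloor d/3\rfloor}=6$ and $\sum_{d\geq0}2^{-d+2\lfloor d/3\rfloor}=7/2$, we obtain
\begin{align}\label{sums}
\sum_i\frac1{A_i}\leq3,\qquad \sum_i|\cY_i|A_i\leq56\cdot2^h=\frac7{32}\,2^k .
\end{align}
From $A_i\leq4\cdot2^{\lfloor i/3\rfloor}$ we also have
\begin{align}\label{crude}
|\cY_i|\leq4^{i+1},\qquad (i+2)A_i\leq2^{i+3}.
\end{align}

\emph{Step 2: The level.}
The encoder draws $\xi$ uniformly from $[0,1)$ and forms $\Theta=(W+\xi)/M$. Its binary digits $B_1,B_2,\dots$ are independent fair bits, independent of $(X,Y)$. Let $m=\lfloor\log M\rfloor-1$. When low levels exist, $a_i\leq k\leq m$. Let $V_i\in\{0,\dots,A_i-1\}$ be the integer with digits $B_{m-a_i+1},\dots,B_m$.

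If $Y=y\in\cY_i$, the encoder privately draws a shift $\Delta$ from a law $\pi_y$ on $\{0,\dots,A_i-1\}$, to be fixed in Step 3, and sets $R=(V_i+\Delta)\bmod A_i$. Whatever $\pi_y$ is, $R$ is uniform given $(X,Y)$. Define
\begin{align*}
E_j&=\{Y\in\cY_i\text{ for some }i\leq j,\text{ and }R<A_iz_j(Y)\}&&\text{for low }j,\\
E_j&=\{z_j(Y)>0\}&&\text{for high }j.
\end{align*}
For low $j$, each symbol outside $\cY_0\cup\dots\cup\cY_j$ has $z_j(y)<1/A_j$, so $\PP(E_j|X=x)\geq G(2^j)-1/A_j$. For high $j$ we have $\PP(E_j|X=x)\geq G(2^j)$. By \eqref{sums} and $g(3)<3.25$, Lemma \ref{level} gives a level $J$, generated from $(X,Y,R)$ and independent of $X$, with
\begin{align}\label{HJ}
H(J)+\EE J\leq\HH(G)+8.25 .
\end{align}
The joint law of $(X,Y,R,J)$ does not depend on the laws $\pi_y$. The construction also has the following property.
\begin{itemize}
\item[(P)] Given $(X,Y,J)$ with $Y\in\cY_i$, the digits of $\Theta$ that are not part of $V_i$ are independent fair bits, independent of $V_i$. If $Y$ is in no group, $\Theta$ is uniform given $(X,Y,J)$.
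\end{itemize}

The codeword is a Huffman word for $J$ followed by a payload. The payload will have $j+9$ bits at a low level $j$, and $(j-k)^++\lceil\log M\rceil$ bits at a high level $j$. Since $s<2^{k+2}$, and $k\leq j+7$ at high levels, both numbers are at most $j+10+\log(M/s)$. So the code is prefix-free, its length is a function $\ell_J$ of the level, and \eqref{HJ} gives
\begin{align}\label{avg}
\EE\ell_J\leq\HH(G)+\log(M/s)+19.25 .
\end{align}

\emph{Step 3: The shifts.}
Fix a group $i$. For $y\in\cY_i$ and $0\leq t<A_i$ let
\begin{align*}
\omega_y(t)=P_Y(y)\,\EE[\ell_J|Y=y,R=t],\qquad \chi_{y,j}(t)=\mathbf 1\{t<A_iz_j(y)\},
\end{align*}
and extend these functions with period $A_i$. For each $v\in\{0,\dots,A_i-1\}$, we require the sums
\begin{align}\label{balance}
\sum_{y\in\cY_i}\sum_\delta\pi_y(\delta)\,\omega_y(v+\delta)
\qquad\text{and}\qquad
\sum_{y\in\cY_i}\sum_\delta\pi_y(\delta)\,\chi_{y,j}(v+\delta),\quad i\leq j\leq\min(2i,h),
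\end{align}
to take the values they have when all $\pi_y$ are uniform. These values do not depend on $v$. We have imposed at most $(i+2)A_i$ linear equations in addition to the $|\cY_i|$ normalizations, and the uniform laws satisfy them. Choose a vertex of the set of nonnegative solutions. It has at most $|\cY_i|+(i+2)A_i$ nonzero entries. Thus, by \eqref{crude}, all but at most $2^{i+3}$ of the laws $\pi_y$ in group $i$ are point masses.

By the first family of equations in \eqref{balance}, $\EE[\ell_J|\Theta]$ is constant. Since $W$ is a function of $\Theta$, the bound \eqref{avg} holds conditionally on each key value, as \eqref{problem} requires.

The second family limits the number of symbols that compete at a low level $j$. Given $V_i$, call $y\in\cY_i$, $i\leq j$, a \emph{candidate} if $\chi_{y,j}(V_i+\delta)=1$ for some $\delta$ in the support of $\pi_y$. If $J=j$, then $Y$ is a candidate. For any values of the $V_i$, we count the candidates in three parts.
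\begin{itemize}
\item The groups with $2i<j$ contain at most $\sum_{2i<j}4^{i+1}\leq3\cdot2^j$ symbols.
\item At most $\sum_{i\leq j}2^{i+3}\leq16\cdot2^j$ symbols have a law $\pi_y$ that is not a point mass.
\item Each other candidate contributes one to the second sum in \eqref{balance} at $v=V_i$. That sum is at most $\sum_{y\in\cY_i}(z_j(y)+1/A_i)$. So there are at most $2^j+\sum_{i\leq j}2^i\leq3\cdot2^j$ such candidates.
\end{itemize}
In total there are at most $22\cdot2^j$ candidates.

\emph{Step 4: The payload at a low level $j$.}
Let $b=j+8$, so that $b\leq k\leq m$. We assign binary labels within the groups $i\leq j$. If $m-a_i<b$, every symbol of $\cY_i$ receives a label of length $m-a_i$. If $m-a_i\geq b$, every candidate of $\cY_i$ receives a label of length $b$. In the second case $V_i$ is determined by $B_{b+1},\dots,B_m$. By \eqref{sums}, the Kraft sum of the lengths is at most
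\begin{align*}
2^{-m}\sum_i|\cY_i|A_i+22\cdot2^{j-b}\leq\frac7{32}+\frac{22}{256}<1 .
\end{align*}
We can therefore fix a prefix-free labeling that depends only on $j$ and $B_{b+1},\dots,B_m$. The encoder extends the label of $Y$ to $b$ bits with private fair bits, adds $(B_1,\dots,B_b)$ bitwise modulo two, and appends $B_{m+1}$.

Since $2^{m+1}\leq M$, the key confines $\lfloor2^{m+1}\Theta\rfloor$ to two consecutive integers, and the parity $B_{m+1}$ decides between them. The decoder thus knows $B_1,\dots,B_m$. It removes the pad, computes the labeling and reads off $Y$.

For privacy, condition on $(X,Y,J)$ and on $B_{b+1},\dots,B_m$. This fixes the label, whose length is $\min(b,m-a_i)$ when $Y\in\cY_i$. By (P), the digits that cover the label and the digit $B_{m+1}$ are independent fair bits. The remaining positions are made uniform by the private bits. Hence the payload is uniform on $\{0,1\}^{b+1}$ given $(X,Y,J)$.

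\emph{Step 5: The payload at a high level $j$.}
Apply Lemma \ref{peel} to $P_{XY|J=j}$ with $r=N$ and $\sigma=2^k$. By \eqref{supp} we get an RV $U$, generated from $(Y,J)$ and independent of $X$ given $J=j$, with at most $2^{(j-k)^+}$ values and lists of size at most $2^k+N-1$.

Assign disjoint intervals of $\{0,\dots,M-1\}$ to the symbols of each list: $4A_i+1$ points to a symbol of $\cY_i$, and one point to a symbol in no group. If there are no groups, the intervals fit because $2^k\leq s$. Otherwise $2^{k+1}\leq s$, and by \eqref{sums} their total size is at most $2^k+N-1+\frac78 2^k\leq M$. Let $e(y)$ be the first point of the interval of $y$. With $\xi'$ private and uniform on $[0,1)$, the encoder sends $U$ and
\begin{align*}
Z=\begin{cases}
\big(e(Y)+W\big)\bmod M,& Y\text{ in no group},\\
\big(e(Y)+\lfloor M(\Theta+A_i2^{-m}\xi')\rfloor\big)\bmod M,& Y\in\cY_i .
\end{cases}
\end{align*}
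Since $M2^{-m}<4$, the residue $(Z-W)\bmod M$ lies in the interval of $Y$, so $Y$ is decodable.

Given $(X,Y,J,U)$, the ciphertext $Z$ is uniform. In the first case this is immediate from (P). In the second case, (P) says that the first $m-a_i$ digits of $\Theta$ are uniform and independent of the later ones. Their contribution to $\Theta$, plus $2^{-(m-a_i)}\xi'$, is uniform on $[0,1)$ and independent of the later digits. Hence $\Theta+A_i2^{-m}\xi'$ is uniform modulo one.

At every level the payload is independent of $X$ given $J$, and $J$ is independent of $X$. The code is therefore private, and \eqref{avg} together with Step 3 proves the upper bound.
\end{proof}

\begin{remark}
Since the lower bound holds for all $M$, a key of size $2|\cX|$ comes within $21$ bits of what any larger key achieves. A key of size at least $(1+\delta)|\cX|$ comes within $20+\log(1+1/\delta)$ bits.
\end{remark}

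When $X=f(Y)$, the gap stays constant all the way down to $M=|\cX|$.

\begin{theorem}\label{func}
Let $X=f(Y)$. For every $M\geq|\cX|$,
\begin{align}
\HH(G_M)\leq\LL(P_{XY},M)\leq\HH(G_M)+8 .
\end{align}
\end{theorem}
\begin{proof}
Let $S$ be as in Lemma \ref{conv}. Among the $M|S|$ pairs $(c,w)$ with $c\in S$, consider those decoded into $f^{-1}(x)$. There are at least $M\sum_{y:f(y)=x}z_S(y)$ of them. There are also at least $|S|$, because every codeword can occur when $X=x$. Summing over $x$ shows that $z_S$ is feasible in \eqref{GM} for $n=|S|$, and Lemma \ref{conv} gives the lower bound. The same count recovers the fact \cite{sbp} that no private code exists for $M<N$.

For the upper bound, fix $j$, let $z$ attain $G_M(2^j)$, and put $n_x=\sum_{y:f(y)=x}z(y)$. Let $T_x$ consist of the $\lceil n_x\rceil$ most likely symbols under $p_x$. Then $p_x(T_x)\geq G_M(2^j)$. Lemma \ref{level}, with $E_j=\{Y\in\bigcup_xT_x\}$ and $\epsilon=0$, gives a level with $H(J)+\EE J\leq\HH(G_M)+2$. At level $j$ set
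\begin{align*}
m_x=\lfloor\max(1,Mn_x2^{-j})\rfloor,\qquad K=\lceil2^{j+1}/M\rceil,\qquad d=\lceil\log N\rceil .
\end{align*}
By \eqref{GM} we have $\sum_xm_x\leq M$. Since $m_x\geq Mn_x2^{-j-1}$, we also have $|T_x|\leq Km_x$.

If $K=1$, take $U$ constant. Its list has size at most $\min(M,2^j+N)$. The ciphertext of Lemma \ref{pad} then needs at most $\max(j,d)+2\leq j+4+(d-2-j)^+$ bits.

If $K\geq2$, then $KM\leq2^{j+2}$. Split each $T_x$ into $K$ blocks of size at most $m_x$, and let $q_x$ be the law of the block containing $Y$, given $X=x$ and $J=j$. By \cite{compton}, any finite family of finite distributions has a coupling whose entropy exceeds that of their greatest lower bound under majorization by at most $\log e$. So the $q_x$ have a coupling $U=(U_x)_x$ of entropy at most $\log K+\log e$. The encoder draws $U$ conditioned on $U_X$ being the block containing $Y$. Given $J=j$, this is a list variable with lists of size at most $\sum_xm_x\leq M$. Its entropy plus the $\lceil\log M\rceil$ ciphertext bits is at most $j+3+\log e$.

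We send a Huffman word for $(J,U)$, followed by the ciphertext. The length is independent of $W$. Since $G_M(n)\leq n/N$, we have $\EE(d-2-J)^+=\sum_{0\leq j<d-2}\PP(J\leq j)\leq2^{d-2}/N\leq1/2$. The average length is thus at most $H(J)+\EE J+4.5+\log e<\HH(G_M)+8$.
\end{proof}

For general sources, private codes can exist with $M$ far below $|\cX|$. To treat this range we replace the rank in Lemma \ref{peel} by $\Lambda$. We use the following result of \cite{mss}: for every even $B$ and every $d\geq3$, there is a $d$-regular bipartite multigraph on $B$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$.

\begin{lemma}\label{expander}
For every $P_{XY}$ there are integers $K,L$ and a list variable with at most $K$ values and lists of size at most $L$, where
\begin{align}
L\leq2050\,\Lambda\ln(4N),\qquad KL\leq48|\cY| .
\end{align}
\end{lemma}
\begin{proof}
Put $n=|\cY|$, $\kappa=\ln(4N)$ and $\tau=\Lambda/n$. If $n<512\Lambda\kappa$, take $U$ constant. Otherwise let $B=2^D\geq2$ be the largest power of two not exceeding $n/(256\Lambda\kappa)$, and let $k=\lceil2n/B\rceil$. Split each $y$ into $\lceil\max_xp_x(y)/\tau\rceil$ equally likely tokens. There are at most $2n$ tokens, each of mass at most $\tau$ under every $p_x$. Add tokens of mass zero until there are $Bk$.

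We halve the set of tokens $D$ times. To halve a set $S$, pair its tokens and separate each pair by a fair coin. The squared mass differences within the pairs sum to at most $\tau p_x(S)$. By Hoeffding's inequality, the $p_x$-masses of the halves differ by more than $\sqrt{2\kappa\tau p_x(S)}$ with probability at most $1/(2N)$. We fix an outcome where this happens for no $x$.

For a set $S$ at depth $d$, consider the normalized mass $2^dp_x(S)$, which equals one at depth zero. As long as it is at most $5/4$, passing to either half changes it by at most $\sqrt{(5/4)\kappa\tau2^{d+1}}$. Since $\kappa\tau B\leq1/256$, these changes sum to at most
\begin{align*}
\frac{\sqrt{(5/4)\kappa\tau B}}{1-2^{-1/2}}<\frac14 .
\end{align*}
By induction we obtain $B$ blocks of $k$ tokens, each with mass in $[\frac3{4B},\frac5{4B}]$ under every $p_x$.

It remains to remove this imbalance exactly. Make the blocks the vertices of a $16$-regular multigraph as above. It has $8B$ edges and second eigenvalue at most $8$. For a set $S$ of $\alpha B$ vertices, the eigenvalue bound shows that the fraction of edges with both ends in $S$ is at most
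\begin{align*}
\alpha^2+\tfrac12\alpha(1-\alpha)\leq\alpha-\tfrac14\min(\alpha,1-\alpha)\leq p_x(S).
\end{align*}
This is the condition of the weighted Hall theorem. So for each $x$, the block containing the token of $Y$ can be coupled with a uniformly distributed edge in such a way that the block is an end of the edge. Let $U$ be this edge. It is independent of $X$. We can take $K=8B$ and $L=2k\leq2048\Lambda\kappa+2$, and then $KL\leq16(2n+B)\leq48n$.
\end{proof}

\begin{theorem}\label{small}
For every $P_{XY}$ and every $M\geq1$,
\begin{align}\label{smalllow}
\LL(P_{XY},M)\geq\Phi(M).
\end{align}
For every real $\mu\geq\Lambda$ and every $M\geq2^{13}\mu\ln(4|\cX|)$,
\begin{align}\label{smallup}
\LL(P_{XY},M)\leq\Phi(\mu)+\log(\Phi(\mu)+2)+16 .
\end{align}
\end{theorem}
\begin{proof}
For \eqref{smalllow}, take $J=\cC$ in \eqref{Phi}. A codeword $c$ is decoded to at most $M$ symbols, so $\lambda(c)\leq M$. By \eqref{count} with $S=\{c\}$, we have $\nu(c)\leq1/\PP(\cC=c)$. Hence $\Phi(M)\leq H(\cC)\leq\EE\ell(\cC)$.

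For \eqref{smallup}, take a feasible RV in \eqref{Phi} with objective at most $\Phi(\mu)+\eta$, where $\eta>0$. Merge all of its values that have the same $\lceil\log\nu\rceil$, and call this integer $J$. The mixing weights do not depend on $x$, and $\lambda$ and $\nu$ are convex in the conditional law. So $J\geq0$ is independent of $X$, and
\begin{align*}
\lambda(j)\leq\mu,\qquad\nu(j)\leq2^j,\qquad\EE J\leq\Phi(\mu)+\eta+1 .
\end{align*}

Fix $j$. Let $f_x=P_{Y|X=x,J=j}$, and for $i\geq1$ let $S_i=\{y:\max_xf_x(y)/p_x(y)\geq2^{-i}\}$. Then $|S_i|\leq2^{j+i}$, and $f_x\leq2^{-i}p_x$ outside $S_i$. In particular $f_x(S_1)\geq1/2$ and $f_x(S_{i+1}\setminus S_i)\leq2^{-i}$. Define the probability vectors
\begin{align*}
f_{x,i}=2^if_x\mathbf 1_{S_{i+1}\setminus S_i}+\big(1-2^if_x(S_{i+1}\setminus S_i)\big)\frac{f_x\mathbf 1_{S_1}}{f_x(S_1)} .
\end{align*}
They satisfy $\sum_{i\geq1}2^{-i}f_{x,i}=f_x$. The encoder can therefore draw an RV $I$, independent of $(X,J)$ and with $\PP(I=i)=2^{-i}$, such that $Y$ has law $f_{x,i}$ given $(X,J,I)=(x,j,i)$.

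These laws are supported on at most $2^{j+i+1}$ symbols. They satisfy $f_{x,i}\leq p_x+2f_x$, so $\sum_y\max_xf_{x,i}(y)\leq3\mu$. Given $(j,i)$, Lemma \ref{expander} gives lists of size at most $6150\mu\ln(4N)\leq M$. The pair $(U,Z)$ of Lemma \ref{pad} then takes at most $96\cdot2^{j+i+1}$ values and fits in $j+i+8$ bits.

We send a Huffman word for $J$, then $I$ in unary, then $(U,Z)$. This is a private code whose length is independent of $W$. Since $\EE I=2$, the average length is at most $H(J)+\EE J+13$. Using $H(J)\leq\log(1+\EE J)+\log e$ and letting $\eta\to0$ gives \eqref{smallup}.
\end{proof}

For a memoryless source, call $(R,R_W)$ \emph{achievable} if there are key sizes $M_t$ with $\limsup_t\frac1t\log M_t\leq R_W$ and $\limsup_t\frac1t\LL(P_{XY}^{\otimes t},M_t)\leq R$. Error and leakage are exactly zero at every block length $t$.

\begin{corollary}\label{iid}
The smallest key size $M^*$ of a private code satisfies $\Lambda\leq M^*\leq2050\,\Lambda\ln(4|\cX|)$. For a memoryless source, $(R,R_W)$ is achievable if and only if
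\begin{align}
R_W\geq\log\Lambda\qquad\text{and}\qquad R\geq\max_{Q\in\mathrm{conv}\{p_x:\,x\in\cX\}}H(Q).
\end{align}
\end{corollary}
\begin{proof}
The first claim follows from \eqref{smalllow} and Lemmas \ref{pad} and \ref{expander}. It gives the converse for $R_W$, since $P_{XY}^{\otimes t}$ has the value $\Lambda^t$.

Let $Q$ be the maximizer. Replace $P_X$ by a law under which $Y\sim Q$. A private code stays lossless, and the law of $\cC$ does not change. So $\EE\ell(\cC)\geq H(\cC)\geq tH(Q)$.

For achievability, note that $Q$ has full support, since the convex hull contains $P_Y$. By first-order optimality, $\sum_yp_x(y)\log(1/Q(y))\leq H(Q)$ for all $x$. Let $S=\{y^t:\log(1/Q^{\otimes t}(y^t))\leq tH(Q)+t^{2/3}\}$ and $\delta=t^{-1/4}$. Then $\log|S|\leq tH(Q)+t^{2/3}$. For large $t$, Chebyshev's inequality gives $\PP(Y^t\in S|X^t=x^t)\geq1-\delta\geq\delta$ for every $x^t$. So there is a binary $J$, independent of $X^t$, such that $\PP(J=0)=1-\delta$ and $J=0$ implies $Y^t\in S$. It has $\lambda(j)\leq\Lambda^t/\delta$, $\nu(0)\leq|S|/\delta$ and $\nu(1)\leq|\cY|^t/\delta$. Hence $\Phi(\Lambda^t/\delta)\leq tH(Q)+o(t)$. Now apply \eqref{smallup}, noting that $\ln(4N^t)=O(t)$.
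\end{proof}

\section{Comparison}
We compare the results with \eqref{old1} and \eqref{old2} in three ranges of the key size. The constants above are not optimized, so for small alphabets the earlier upper bounds can be numerically smaller than those of Theorems \ref{main}--\ref{small}.

\subsection*{Case 1: $M=|\cX|$}
The right side of \eqref{rankbound} is at most $\lceil\log(|\cX|(\mathrm{null}(P_{X|Y})+1))\rceil$. This is smaller than \eqref{old2} and needs no assumption on $P_{XY}$. The gain over \eqref{old1}, and hence over every bound based on the two-part code, can be unbounded even inside $\hat{\mathcal P}_{XY}$.

\begin{example}
Let $X$ and $Z$ be uniform on $\{0,1\}^d$ and let $I$ be uniform on $\{1,\dots,d\}$, all independent. Let $Y=(I,X_I,Z)$. The choice $U=(I,Z)$ shows that $P_{XY}\in\hat{\mathcal P}_{XY}$ and $H^*=H(Y|X)=d+\log d$. So \eqref{old1} equals $2d+\log d+1$. The rank is $d+1$, and \eqref{rankbound} gives $d+\log d+O(1)$ with the same key. For $d=16$ the two bounds are $37$ and $22$ bits, while every code needs at least $H(Y)=21$ bits.
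\end{example}

\subsection*{Case 2: $M>|\cX|$}
The two-part code gains nothing from a larger key. The next example shows that a larger key can help, and that the logarithmic term in \eqref{mainbound} is necessary for every $M\geq|\cX|$.

\begin{example}
Let $X=f(Y)$, where $N-1$ values of $X$ have one preimage each and the last has $n_0$ equally likely preimages. Then $G(n)=\min(1,n/|\cY|)$, so $\HH(G)=\log(n_0+N-1)$. By \eqref{GM}, $G_M(1)\leq(M-N+1)/(Mn_0)$, and $G_M(1)$ is the largest increment of $G_M$. Theorem \ref{func} gives
\begin{align*}
\LL(P_{XY},M)\geq\log n_0+\log\frac M{M-N+1},
\end{align*}
and $\log n_0-\HH(G)\to0$ as $n_0\to\infty$. For $N=2^{10}$ and $n_0=2^{20}$, this bound and \eqref{rankbound} give $\LL(P_{XY},N)=30$ and $20.99<\LL(P_{XY},2N-1)\leq21$. Here one more key bit saves nine transmitted bits.
\end{example}

\subsection*{Case 3: $M<|\cX|$}
The two-part code is not available in this range. The first example below shows that the hypothesis $M\geq|\cX|$ of Theorem \ref{main} cannot be weakened. The second shows that a factor of order $\log|\cX|$ in the key size is necessary in Theorem \ref{small} and Corollary \ref{iid}.

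\begin{example}
Let $p_x$ put mass $1/2$ on a common symbol and spread the rest uniformly over a set $S_x$. The sets $S_x$ are disjoint and have size $n_0\geq2$. For $J$ feasible for $\Phi(M)$, let $\beta(j)=\sum_x\PP(Y\in S_x|X=x,J=j)$. Then $\beta(j)\leq M$, $\EE\beta(J)=N/2$, and $\nu(j)\geq2(1-\beta(j))+2n_0\beta(j)\geq1+n_0\beta(j)$. By concavity, $\log\nu(j)\geq\frac{\beta(j)}M\log n_0$. Hence
\begin{align*}
\LL(P_{XY},M)\geq\frac N{2M}\log n_0 .
\end{align*}
On the other hand, \eqref{old1} gives $\HH(G)\leq\frac12\log n_0+2+\lceil\log N\rceil$. So for each $M<N$, the difference $\LL(P_{XY},M)-\HH(G)$ is unbounded in $n_0$.
\end{example}

\begin{example}
Let the $p_x$ be the uniform distributions on all $d$-element subsets of a set of $2d$ symbols. Then $\Lambda=2$ and $N\leq4^d$. The symbols to which a given codeword can be decoded must meet every such subset. Hence $M^*\geq d+1>\frac12\log N$.
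\end{example}

\section{Conclusion}
For finite alphabets and a randomized encoder that observes $(X,Y)$, we have determined the optimal length of a zero-leakage code within an absolute constant in two settings: for all sources when $M\geq2|\cX|$, and for all feasible key sizes when $X=f(Y)$. For arbitrary keys, our bounds agree up to a logarithmic term in the length and a factor $O(\log|\cX|)$ in the key size, which is enough to settle the memoryless case. We have not obtained a constant gap for general sources when $M$ is smaller than $|\cX|$ or when $M/|\cX|$ tends to one.

\end{document}
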